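# Computational and statistical limits of blind spread spectrum watermarking in finely quantized images

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind watermark decoder has to estimate the messages and the host image together. Since pixel values are discrete, Bayes estimation can sometimes remove the interference of the host completely. We ask whether this is possible in polynomial time. We use random $\pm1$ spreading codes at a fixed embedding rate, and a host obtained by rounding a scene plus Gaussian sensor noise. The watermark, the scene and the sensor noise each span about $\gamma$ quantization steps, where $K^{\epsilon}\le\gamma\le K^{1/2-\epsilon}$ and $K\to\infty$ is the number of message bits. The attack is Gaussian, with a fixed standard deviation of $\sigma$ steps.

Assuming that learning with errors (LWE) is hard, we prove that polynomial-time decoders gain nothing from the quantization. Their error rates are asymptotically the same as if the rounding error were independent noise, and their message error rate stays above a positive constant. Yet for small $\sigma$ the Bayes decoder recovers every bit. Both statements hold for every distribution of binary scenes, including the 2D Ising model.

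For scenes from the infinite range model we find the exact attack strength at which the conditional entropy of the messages vanishes. Below it, Bayes decoding is error free. If the saddle point equations of the unquantized model have a unique solution, we also find two optimal error rates. The replica value for the unquantized model is the Bayes bit error rate above the threshold. Under LWE it is the optimal polynomial-time bit error rate on both sides of the threshold, and message passing attains it.

## I. INTRODUCTION

In spread spectrum watermarking, each message bit is multiplied by a long random code and the sum is added to an image [1]. An informed decoder subtracts the original image and is left with a multiuser detection problem, whose optimal error rate was calculated by Tanaka [2]. A blind decoder does not have the original image, which therefore acts as interference.

Kawamura, Hayashi, Uezu and Okada [3] proposed to estimate the image and the messages simultaneously. They solved the problem by the replica method for binary images from the infinite range model, and simulated it for the 2D Ising model. At small embedding rates and weak attacks, their blind decoder was nearly as good as the informed one. Both comparisons concern the posterior distribution, and the simulations that check their theory start from the true messages. This leaves open whether a feasible blind decoder can exploit the discreteness of an image that has many gray levels.

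The question is an instance of a general one. The Bayes error of random linear models is known rigorously, and approximate message passing (AMP) fails to reach it in a so-called hard phase. Barbier et al. [4] ask whether any efficient algorithm beats AMP there. In this and related models, AMP has been proved optimal within restricted classes, namely first order methods [5] and low-degree polynomials [6–8].

Lower bounds against all efficient algorithms can be derived from LWE [9–11] and its continuous version [12,13]. They have been used for periodic neurons [14] and for undetectable watermarks [15]. In those results the data look like pure noise, so that nothing can be learned. The closest work on regression is by Diakonikolas et al. [16], who compare discrete with continuous Gaussian noise and bound the sample size of statistical query algorithms from below. None of these results gives the best polynomial-time error when part of the signal can be recovered.

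In this paper we determine that error for blind watermarking in the limit of fine quantization. Under LWE, the watermark acts as a pseudorandom dither for the host (Theorem 1). The Bayes decoder nevertheless makes no errors when the attack is weak (Theorem 2). For the infinite range model, under a uniqueness condition, we obtain both the statistical and the computational limit (Theorem 3). The result is a hard phase with an exactly known boundary, inside which AMP is optimal among all polynomial-time algorithms under LWE. We know of no earlier published result of this kind for a linear model with proportionally many observations. The number of gray levels grows with $K$, so we do not settle the question of Ref. [4] for a fixed channel.

The main difficulty is that the coarse part of the image reveals a constant amount of information about every bit, through the same codes that appear in the fine part. We generate the coarse part from noisy copies of the bits, using the Gaussian noise decomposition of Brakerski and Döttling [17]; related leakage results appear in Ref. [18]. These copies leave a positive fraction of the bits exactly uniform, and we hide the LWE secret among those bits. We also use the classical subtractive dither identity [19], and we adapt the preimage sampling of Ref. [13] to $\pm1$ codes.

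Section II defines the model. Section III states the theorems and gives the reduction from LWE. Section IV evaluates the Bayes decoder and AMP, and Section V concludes. Two analytic estimates are proved in the appendices.

## II. DIGITAL WATERMARKING MODEL

Throughout, $K\to\infty$ with $K/N\to\beta\in(0,\infty)$, and logarithms are natural. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, $\phi_\sigma$ for the density of $\sigma Z$, and $\lfloor\cdot\rceil$ for rounding to the nearest integer.

### A. Informed case

The messages $s\in\{\pm1\}^K$ and the code matrix $\Xi\in\{\pm1\}^{N\times K}$, with rows $\xi^\mu$, are independent and uniform. The watermark of strength $\gamma$ is

$$w=\theta\,\Xi s,\qquad \theta=\gamma/\sqrt K .$$

It is added to a host $f\in\mathbb Z^N$. After a Gaussian attack, the decoder receives $\Xi$ and

$$r=w+f+\sigma z,\qquad z\sim\mathcal N(0,I).\tag{1}$$

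As in Ref. [3], the marked image is not rounded again.

With probability tending to one, $\|\Xi\|\le c_\beta\sqrt K$ for a constant $c_\beta$. If $\beta<1$, the smallest singular value of $\Xi$ is also of order $\sqrt K$ [20]. In that case an informed decoder can apply least squares to $r-f$. Each coordinate has a Gaussian error of variance $O(\sigma^2/\gamma^2)$, so all bits are recovered in polynomial time once $\gamma^2/(\sigma^2\log K)\to\infty$.

We will repeatedly use two elementary facts. If $x,x'\in\{\pm1\}^K$ differ in $d$ places, then

$$\mathbb E\,e^{iu\,\xi^\mu\cdot(x-x')}=\cos^d(2u),\qquad\text{and}\qquad 0\le\cos u\le e^{-u^2/2}\ \ \text{for } |u|\le\pi/2.\tag{2}$$

### B. Image model

The *scene* $g\in\{\pm1\}^N$ is independent of $s$, $\Xi$ and $z$. Unless we say otherwise, its distribution is arbitrary. The main examples are the infinite range model and the 2D Ising model,

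$$\Pr(g)\propto\exp\Big[\frac{\alpha_0}{N}\sum_{\mu<\nu}g_\mu g_\nu\Big],\qquad \Pr(g)\propto\exp\Big[\alpha_0\sum_{\langle\mu,\nu\rangle}g_\mu g_\nu\Big],$$

with fixed $\alpha_0\ge0$. A camera adds independent sensor noise and rounds the result:

$$f=\big\lfloor\gamma\,(g+\rho z^0)\big\rceil,\qquad z^0\sim\mathcal N(0,I).\tag{3}$$

Here $\rho>0$ is fixed. Increasing $\gamma$ refines the quantization and leaves the relative sizes of watermark, scene and sensor noise unchanged.

### C. Blind case

We compare the *quantized* observation $r$ with an *analog* and a *dithered* observation,

$$r^{\rm a}=w+\gamma(g+\rho z^0),\qquad r^{\rm d}=r^{\rm a}+\sigma z+U,\tag{4}$$

where $U$ is independent and uniform on $[-\frac12,\frac12]^N$. The observation $r^{\rm a}/\gamma$ is exactly the model of Ref. [3], with noise variance $\rho^2$. For each observation, the maximum posterior marginal (MPM) decoder minimizes the expected number of wrong bits.

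The discreteness of the host appears in the fractional part $r\bmod1=(w+\sigma z)\bmod1$, which does not depend on $f$. The noise density on the circle and the capacity of this channel are

$$p_\sigma(t)=\sum_{k\in\mathbb Z}\phi_\sigma(t-k)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2\sigma^2}e^{2\pi ikt},\qquad C(\sigma)=\int_0^1p_\sigma\log p_\sigma .\tag{5}$$

The function $C$ decreases continuously and strictly from $\infty$ to $0$, and $C(\sigma)\ge-\frac12\log(2\pi e\sigma^2)$.

## III. THEORETICAL EVALUATION

### A. Bit error rate

A decoder $D$ maps $\Xi$ and an observation to estimates $\hat s$ and $\hat g$. Its bit error rates are

$$\mathrm{BER}_m=\frac1K\sum_i\Pr(\hat s_i\ne s_i),\qquad \mathrm{BER}_R=\frac1N\sum_\mu\Pr(\hat g_\mu\ne g_\mu).$$

Decoders are randomized circuits that read finitely many binary digits of each input. A decoder is *efficient* if its size $|D|$ is polynomial in $K$. This includes every polynomial-time algorithm.

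In the problem $\mathrm{LWE}(n,N,\kappa)$ one receives $N$ pairs $(a^\mu,b_\mu)$, where the $a^\mu$ are independent and uniform on $[0,1)^n$.

- In the *planted* case, $b_\mu=a^\mu\cdot t+e_\mu \bmod 1$, with one hidden uniform $t\in\{\pm1\}^n$ and independent $e_\mu\sim\mathcal N(0,\kappa^2)$.
- In the *null* case, the $b_\mu$ are independent and uniform.

The advantage of a test is the absolute difference of its acceptance probabilities in the two cases.

**LWE assumption.** For every $c>0$, every family of circuits of size polynomial in $n$ has advantage $o(1)$ on $\mathrm{LWE}(n,\lceil n^c\rceil,n^{-c})$.

This is the standard assumption of lattice cryptography, written for binary secrets and continuous samples. By the reductions of Refs. [9–11,13], it follows from the worst-case hardness, for such circuits, of approximating the length of the shortest lattice vector within polynomial factors.

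**Theorem 1.** *Let the scene have any distribution, and let $\sigma=\sigma_K$ be bounded.*

*(a) Suppose that the positive integers $n=n_K$ satisfy*

$$n\log^2K=o(\gamma^2),\qquad 2\theta\sqrt n\,\log K\le\sigma .\tag{6}$$

*Every decoder $D$ yields a circuit of size $\mathrm{poly}(K,|D|)$ whose advantage on $\mathrm{LWE}(n,N,\sigma/2)$ is at least*

$$\big|\mathrm{BER}_m(D;r)-\mathrm{BER}_m(D;r^{\rm d})\big|-o(1).$$

*The same holds for $\mathrm{BER}_R$.*

*(b) Assume LWE, and let $K^{\epsilon}\le\gamma\le\sigma K^{1/2-\epsilon}$ for some $\epsilon>0$. Then each error rate of an efficient decoder is the same on $r$ as on $r^{\rm d}$, up to $o(1)$. It is therefore at least the corresponding MPM error rate of the analog model, up to $o(1)$. In particular,*

$$\liminf \mathrm{BER}_m(D;r)\ge\Phi\big(-1/(\rho\sqrt\beta)\big)>0.\tag{7}$$

For the statistical results we need only

$$\sigma>0\ \text{fixed},\qquad \gamma^2/\log K\to\infty,\qquad \gamma=o(\sqrt K).\tag{8}$$

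**Theorem 2.** *Assume (8) and $C(\sigma)>\beta\log2$. For every scene distribution, the blind MPM decoder recovers all $K$ bits from $r$ with probability tending to one.*

### B. Saddle point equations

For the infinite range model, let $r_0$ be the largest solution of $r_0=\tanh(\alpha_0r_0)$. Let $G=\pm1$ have mean $r_0$. Let $\psi_\tau$ be the density of $G+\sqrt\tau Z$, with differential entropy $\mathcal E(\tau)$ and Fisher information $J(\tau)=2\mathcal E'(\tau)$. The saddle point equations are

$$\hat q=\frac{J(\rho^2+1-q)}{\beta},\qquad q=\mathbb E\tanh\big(\hat q+\sqrt{\hat q}\,Z\big).\tag{9}$$

These are the equations of Ref. [3] when the decoder uses the true parameters. Indeed $J(\tau)=\tau^{-1}-(1-Q)\tau^{-2}$, where $1-Q$ is the minimum mean square error for $G$. Let $(q_*,\hat q_*)$ be the solution with the smallest $q$.

Let $L(\hat q)=\mathbb E\log\big(1+e^{-2(\hat q+\sqrt{\hat q}Z)}\big)$, which is the conditional entropy of one bit observed in Gaussian noise at signal-to-noise ratio $\hat q$. Define

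$$S(q)=\inf_{\hat q\ge0}\Big\{L(\hat q)+\frac{\hat q(1-q)}2\Big\},$$

$$H_P=\max_{0\le q\le1}\Big\{\beta P\,S(q)-\mathcal E\big(\rho^2+P(1-q)\big)+\mathcal E(\rho^2)\Big\}.\tag{10}$$

The parameter $P\in(0,1]$ will be the fraction of unknown bits. The number $H_1$ is the entropy of the messages, per pixel, that remains after an analog observation.

The function $S$ is continuous on $[0,1]$. By the I-MMSE relation [21], $S'(q)=-\hat q/2$, where $\hat q$ is determined by the second equation in (9). Thus $S'(0)=0$ and $S'(1)=-\infty$. It follows that $H_1>0$, and that every maximizer at $P=1$ is interior and solves (9).

We say that **condition (U)** holds if $q_*$ is the only maximizer in (10) at $P=1$. It means that the analog model is not itself in a hard phase. It holds whenever (9) has a unique solution. In Sec. IV C we check that this is so for all $\beta$ and $\alpha_0$ if $\rho^2\ge2$, and for every $\rho$ if $\beta$ is small enough.

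**Theorem 3.** *Let the scene follow the infinite range model, and assume (8). Define $\sigma_c$ by $C(\sigma_c)=H_1$.*

*(a) $H(s\mid\Xi,r)/N\to\max\{H_1-C(\sigma),0\}$.*

*(b) If $\sigma<\sigma_c$, the MPM decoder recovers all bits with probability tending to one.*

*(c) If $\sigma>\sigma_c$ and (U) holds, the MPM decoder has $\mathrm{BER}_m\to\Phi(-\sqrt{\hat q_*})$.*

*(d) For every $\sigma$ and every $\delta>0$, AMP with a fixed number of iterations has $\limsup\mathrm{BER}_m\le\Phi(-\sqrt{\hat q_*})+\delta$. If (U) and the LWE assumption hold, and $K^\epsilon\le\gamma\le K^{1/2-\epsilon}$ for some $\epsilon>0$, then every efficient decoder has*

$$\liminf\mathrm{BER}_m\ge\Phi(-\sqrt{\hat q_*}).$$

Under all the hypotheses of (d), the optimal message error rates are therefore as follows.

| | $\sigma<\sigma_c$ | $\sigma>\sigma_c$ |
|---|---|---|
| All blind decoders | $0$ | $\Phi(-\sqrt{\hat q_*})$ |
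| Efficient blind decoders | $\Phi(-\sqrt{\hat q_*})$ | $\Phi(-\sqrt{\hat q_*})$ |

### C. Reduction from LWE

We now prove Theorem 1. Put

$$V=\gamma^2\rho^2+\sigma^2,\qquad\lambda=\sigma^2/V,\qquad\vartheta=(1-\lambda)\theta,\qquad\sigma_1^2=(1-\lambda)\sigma^2 .$$

By (6), $\gamma\to\infty$, so we may assume $\lambda\le\frac12$.

The first step splits the observation into a coarse part $y$ and a fine part $c$ with independent noises.

**Lemma 1.** *Let $z',z''$ be standard normal vectors, independent of each other and of $(\Xi,s,g)$. Put $y=w+\sqrt V z'$. For $c\in[0,1)^N$ define*

$$b=c+\lambda y,\qquad R(y,c)=b+\lfloor y+\gamma g-b\rceil .$$

*If $c=\vartheta\,\Xi s+\sigma_1z''\bmod1$, then $(\Xi,s,g,R)$ has the law of $(\Xi,s,g,r)$. If $c$ is uniform and independent of everything else, it has the law of $(\Xi,s,g,r^{\rm d})$.*

*Proof.* In the first case put

$$e=\lambda\sqrt Vz'+\sigma_1z'',\qquad u=(1-\lambda)\sqrt Vz'-\sigma_1z''.$$

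Since $\sigma_1^2=\lambda(1-\lambda)V$, these Gaussian vectors are independent. Their components have variances $\lambda V=\sigma^2$ and $(1-\lambda)V=\gamma^2\rho^2$. We have $y=w+e+u$, and $b=w+e-k$ for an integer vector $k$. Hence

$$R=w+e-k+\lfloor\gamma g+u+k\rceil=w+\lfloor\gamma g+u\rceil+e,$$

which is the model (1), (3).

In the second case, $v=y+\gamma g-b$ is uniform modulo one and independent, modulo one, of $(\Xi,s,g,y)$. So $R=y+\gamma g+(\lfloor v\rceil-v)$, and the last term is independent uniform noise. ∎

The second step converts an LWE instance into the fine part of a watermark that carries only $o(K)$ bits.

**Lemma 2.** *Under (6) there are an integer $M=o(K)$ and a polynomial-time map from instances of $\mathrm{LWE}(n,N,\sigma/2)$ to pairs $(\Xi^0,c^0)$ with the following laws, up to total variation $o(1)$. The matrix $\Xi^0$ is uniform on $\{\pm1\}^{N\times M}$. In the planted case,*

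$$c^0=\vartheta\,\Xi^0s^0+\sigma_1z''\bmod1,$$

*where $s^0$ is uniform on $\{\pm1\}^M$, $z''$ is standard normal, and $\Xi^0,s^0,z''$ are independent. In the null case, $c^0$ is uniform and independent of $\Xi^0$.*

*Proof.* Let $\ell=\log K$, $m=\lceil\ell^2/\vartheta^2\rceil$ and $M=nm$. By (6),

$$M\le n+4n\ell^2K/\gamma^2=o(K).$$

Consider a uniform block $\zeta\in\{\pm1\}^m$, an independent $Y\sim\mathcal N(0,\ell^2)$, and

$$X=\vartheta\Big(\sum_{l=1}^m\zeta_l+Y\Big)\bmod1 .\tag{11}$$

Appendix A shows that $X$ is within total variation $\Delta=K^{-\omega(1)}$ of uniform.

For each entry $a^\mu_j$ of the instance, draw $(\zeta^{\mu j},Y^{\mu j})$ from the conditional law of $(\zeta,Y)$ given $X=a^\mu_j$. Only $\zeta^{\mu j}$ has to be computed, and this is easy. Its sum takes $m+1$ values with explicit weights, and it is uniform given its sum. Let row $\mu$ of $\Xi'$ be the concatenation of $\zeta^{\mu1},\dots,\zeta^{\mu n}$.

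For the analysis, give each $a^\mu_j$ the law of $X$ instead of the uniform law. This costs at most $Nn\Delta=o(1)$ in total variation. All the $\zeta^{\mu j}$ and $Y^{\mu j}$ are then independent and have their original laws.

Let $t'\in\{\pm1\}^M$ repeat each entry of $t$ exactly $m$ times. Because $t$ is an integer vector, in the planted case

$$b_\mu=\vartheta(\Xi't')_\mu+\vartheta\sum_jt_jY^{\mu j}+e_\mu\pmod1 .$$

The last two terms form a Gaussian noise that is independent of $(\Xi',t)$. By (6), its variance is

$$n\vartheta^2\ell^2+\sigma^2/4\le\sigma^2/2\le\sigma_1^2.$$

Add independent Gaussian noise to each $b_\mu$ to raise this variance to $\sigma_1^2$, and call the result $c^0$.

Finally, multiply column $i$ of $\Xi'$ by an independent uniform sign $\chi_i$ to obtain $\Xi^0$. The vector with entries $s^0_i=\chi_it'_i$ is uniform and independent of $\Xi^0$, and $\Xi^0s^0=\Xi't'$. In the null case, $c^0$ remains uniform and independent. ∎

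The third step finds bits about which a Gaussian observation says nothing.

**Lemma 3.** *Fix $\eta>0$ and let $M=o(K)$. One can sample in polynomial time a uniform $s$, the vector $\tilde s=s+\mathcal N(0,\eta^2I)$, and, except with probability $o(1)$, a set $T$ of $M$ indices such that $s_T$ is uniform given $(\tilde s,T,s_{T^c})$.*

*Proof.* Sample $(s,\tilde s)$. Mark each index $i$ independently with probability

$$\frac{\min\{\phi_\eta(\tilde s_i-1),\,\phi_\eta(\tilde s_i+1)\}}{\phi_\eta(\tilde s_i-s_i)} .$$

On the event that $i$ is marked, the joint density of $(s_i,\tilde s_i)$ is half the numerator, which does not depend on $s_i$. Hence the marked bits are independent and uniform, given $\tilde s$, the marks and the unmarked bits. Each index is marked with the constant probability $2\Phi(-1/\eta)$. Take $T$ to be the first $M$ marked indices. ∎

*Proof of Theorem 1.* (a) Let $\eta=\rho/c_\beta$. Given an LWE instance, the test proceeds as follows.

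1. Compute $(\Xi^0,c^0)$ by Lemma 2. Independently, sample $(\tilde s,T,s_{T^c})$ by Lemma 3, and take a scene $g$.
2. Form $\Xi$ by placing $\Xi^0$ in the columns $T$ and fresh uniform signs in the other columns. Reject if Lemma 3 failed or if $\|\Xi\|>c_\beta\sqrt K$.
3. Put
$$c=c^0+\vartheta\,\Xi_{T^c}s_{T^c}\bmod1,\qquad y=\theta\,\Xi\tilde s+\mathcal N\big(0,\;VI-\theta^2\eta^2\,\Xi\Xi^\top\big).$$
The covariance is positive definite, because $\theta^2\eta^2\|\Xi\|^2\le\gamma^2\rho^2<V$.
4. Run $D$ on $(\Xi,R(y,c))$. Accept with probability $K^{-1}\#\{i\notin T:\hat s_i\ne s_i\}$.

Step 2 rejects with probability $o(1)$.

For the analysis, set $s_T=s^0$ in the planted case, and let $s_T$ be a fresh uniform vector in the null case. The test never uses $s_T$. By Lemma 3, this substitution preserves the joint law of $(s,\tilde s)$.

The following then holds up to total variation $o(1)$. The matrix $\Xi$ is uniform and independent of $(s,\tilde s)$. Given $(\Xi,s)$, the vector $y-\theta\Xi s$ is a sum of two independent Gaussians whose covariances add up to $VI$. In the planted case, $c=\vartheta\,\Xi s+\sigma_1z''\bmod 1$ with $z''$ independent of $(\Xi,s,y)$. In the null case, $c$ is uniform and independent of $(\Xi,s,y)$.

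By Lemma 1, the decoder is thus run on $r$ in the planted case and on $r^{\rm d}$ in the null case. The acceptance probabilities are within $M/K+o(1)=o(1)$ of $\mathrm{BER}_m(D;r)$ and $\mathrm{BER}_m(D;r^{\rm d})$, respectively.

For $\mathrm{BER}_R$, accept with probability $N^{-1}\#\{\mu:\hat g_\mu\ne g_\mu\}$ instead. In either case some fixed $g$ gives at least the average advantage, and we build that $g$ into the circuit.

All real operations can be performed to accuracy $2^{-\mathrm{poly}(K,|D|)}$ within the stated size. The quantities that are rounded or truncated have polynomially bounded densities. Finite precision therefore changes the outcome with probability $o(1)$.

(b) Take $n=\lfloor K^\epsilon\rfloor$. Then (6) holds for large $K$. Moreover $N\le n^c$ and $\sigma/2\ge n^{-c}$ for some constant $c$. A test can discard samples and add noise, so the LWE assumption makes the advantage in (a) tend to zero.

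The observation $r^{\rm d}$ is obtained from $r^{\rm a}$ by adding independent noise. No decoder on $r^{\rm d}$ can therefore beat the MPM decoder on $r^{\rm a}$.

Finally, reveal $g$ and all bits except one to the analog decoder. The remaining bit is seen through a Gaussian channel with signal-to-noise ratio $N/(K\rho^2)$. This gives (7). ∎

## IV. EVALUATION OF THE DECODERS

Sections IV A–C assume (8), and we abbreviate $C=C(\sigma)$.

### A. Conditional entropy

We show that each quantized pixel supplies $C$ more nats than an analog pixel, until no entropy is left. The resulting threshold has the form familiar from coding with side information [22]. Following the entropy one observation at a time is in the spirit of Ref. [23].

Write $\mathsf h(p)=-\int p\log p$. Let $\psi$ be the density of $g_\mu+\rho z^0_\mu$, and let $\psi^{\rm q}$ be that of $(f_\mu+\sigma z_\mu)/\gamma$. The following lemma is proved in Appendix B.

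**Lemma 4.** *(i) Let $p,p'$ be random functions from $\mathbb R$ to $[0,B]$ with $\mathbb E\int(1+t^2)(p+p')\,dt\le B$. Then, for a constant $c_B$,*

$$\mathbb E|\mathsf h(p)-\mathsf h(p')|\le c_B\big(\mathbb E\|p-p'\|_1\big)^{1/4},\qquad \mathbb E\int p\log^2p\le c_B .$$

*(ii) Uniformly in the mean of $g_\mu$, the density $\psi^{\rm q}$ is bounded, and*

$$\int|\psi^{\rm q}(t)-\psi(t)p_\sigma(\gamma t)|\,dt\to0,\qquad \mathsf h(\psi)-\mathsf h(\psi^{\rm q})\to C .$$

Fix $P\in(0,1]$, and let $s'$ denote the bits with index larger than $PK$.

**Lemma 5.** *Let the pixels $g_\mu$ be independent with common mean $\bar g$. Uniformly in $\bar g$,*

$$H(s\mid\Xi,r,s')=\max\big\{H(s\mid\Xi,r^{\rm a},s')-NC,\;0\big\}+o(N).$$

*Proof.* Subtract the contribution of $s'$ and divide by $\gamma$. Row $\mu$ then consists of $\xi^\mu$ and $W_\mu(s)+\varepsilon_\mu$, where

$$W_\mu(x)=K^{-1/2}\sum_{i\le PK}\xi^\mu_ix_i.$$

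The noise $\varepsilon_\mu$ has density $\psi$ in an analog row and $\psi^{\rm q}$ in a quantized row. Let $F_j$ be the conditional entropy of the unknown bits when the first $j$ rows are quantized and the others are analog. We must compare $F_N$ with $F_0$.

*One replacement.* Fix $j$. Let $\pi$ be the posterior given all rows except row $j$, and let $\langle\cdot\rangle$ denote the average over independent samples $x,x'$ from $\pi$. Put

$$p^{\rm a}(t)=\langle\psi(t-W_j(x))\rangle,\qquad p^{\rm q}(t)=\langle\psi^{\rm q}(t-W_j(x))\rangle .$$

Row $j$ lowers the entropy by $\mathbb E\mathsf h(p^{\rm a})-\mathsf h(\psi)$ if it is analog, and by $\mathbb E\mathsf h(p^{\rm q})-\mathsf h(\psi^{\rm q})$ if it is quantized. By Lemma 4, both amounts are bounded by a constant $c_0$, and

$$F_{j-1}-F_j=C+\mathbb E\mathsf h(p^{\rm q})-\mathbb E\mathsf h(p^{\rm a})+o(1).\tag{12}$$

Fix $\delta>0$. We claim that, uniformly in $j$,

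$$F_{j-1}\ge\delta N\quad\Longrightarrow\quad F_{j-1}-F_j=C+o(1).\tag{13}$$

*The posterior is spread out.* After the change of variables $x_i\mapsto x_is_i$, the quantity $\log\pi(s)$ depends only on the independent row variables $((\xi^\mu_is_i)_i,\varepsilon_\mu)$.

Deleting row $\mu$ changes it by the difference of two terms. One is the log density of $\varepsilon_\mu$. The other is the log density of the observation in that row, conditional on $\xi^\mu$ and the remaining rows. Each density is evaluated at a sample from itself, so each term has a bounded second moment by Lemma 4(i). The Efron–Stein inequality gives $\mathrm{Var}\log\pi(s)=O(N)$.

Since $-\mathbb E\log\pi(s)\ge F_{j-1}\ge\delta N$, we obtain

$$\Pr\big(\pi(s)>e^{-\delta N/2}\big)=O(1/N).$$

The same holds for $\pi(x)$, because $(\pi,x)$ has the law of $(\pi,s)$. Choose $\delta'>0$ so that a Hamming ball of radius $\delta'K$ has at most $e^{\delta N/4}$ points. The Hamming distance $d$ between $x$ and $x'$ then satisfies

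$$\mathbb E\langle\mathbf 1\{d\le\delta'K\}\rangle\le O(1/N)+e^{-\delta N/4}.\tag{14}$$

*The oscillations average out.* Put

$$A_k(t)=\big\langle\psi(t-W_j(x))\,e^{-2\pi ik\gamma W_j(x)}\big\rangle .$$

By (5) and Lemma 4(ii),

$$\|p^{\rm q}-p^{\rm a}\|_1\le o(1)+\sum_{k\ne0}e^{-2\pi^2k^2\sigma^2}\|A_k\|_1,\qquad\|A_k\|_1\le1 .$$

The row $\xi^j$ is independent of the posterior, and the Fourier transform of $\psi$ is bounded by $e^{-\rho^2\omega^2/2}$. Plancherel's identity and (2) give

$$\mathbb E\|A_k\|_2^2\le\frac1{2\pi}\int e^{-\rho^2\omega^2}\;\mathbb E\Big\langle\Big|\cos\frac{2(\omega+2\pi k\gamma)}{\sqrt K}\Big|^{d}\Big\rangle\,d\omega .$$

Fix $k\neq0$ and $\omega$. The angle tends to zero by (8). When $d>\delta'K$, the power of the cosine is therefore at most $e^{-2\delta'(\omega+2\pi k\gamma)^2}$, which tends to zero. By (14) and dominated convergence, $\mathbb E\|A_k\|_2^2\to0$.

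Since $|A_k|\le p^{\rm a}$, for every $\Lambda>0$ we have

$$\mathbb E\|A_k\|_1\le\big(2\Lambda\,\mathbb E\|A_k\|_2^2\big)^{1/2}+O(\Lambda^{-2}).$$

Hence $\mathbb E\|p^{\rm q}-p^{\rm a}\|_1\to0$. Lemma 4(i) and (12) now prove (13).

*Summation.* If $F_j\ge\delta N$ for all $j<N$, then $F_N=F_0-NC+o(N)$, and $F_N\ge0$. Otherwise, summing (13) up to the first $j$ with $F_j<\delta N$ gives $F_0-NC\le\delta N+o(N)$. After that time the sequence cannot exceed $\delta N+c_0$, because it decreases whenever it is at least $\delta N$. In both cases,

$$\big|F_N-\max\{F_0-NC,0\}\big|\le\delta N+o(N).$$

Let $\delta\to0$. ∎

For the analog model we use Theorem 1 of Barbier et al. [4], which covers matrices with independent $\pm1$ entries. In our notation it states the following. Let $K'/N\to\beta P$, and let the pixels be independent with mean $r_0$. If $K'$ uniform bits are observed through $\sqrt{P/K'}\,\Xi s+g+\rho z^0$, then their conditional entropy divided by $N$ tends to $H_P$. By symmetry, the limit is the same for mean $-r_0$.

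The limit is unchanged if the pixel mean only tends to $\pm r_0$ and the signal amplitude only tends to $\sqrt P$. After rescaling, these changes move the noise density by $o(1)$ in $L^1$. By Lemma 4(i), replacing the rows one at a time then costs $o(1)$ per row.

Now let $g$ follow the infinite range model. By the Hubbard–Stratonovich transformation, the pixels are independent given a random mean $\bar g$, and $|\bar g|\to r_0$ in probability [24]. The conditional law of $\bar g$ given $g$ depends only on $\sum_\mu g_\mu$, so $I(\bar g;g)\le\log(N+1)$. Revealing $\bar g$ therefore changes each of our entropies by at most $\log(N+1)$. With Lemma 5 we obtain

$$\frac{H(s\mid\Xi,r^{\rm a},s')}N\to H_P,\qquad\frac{H(s\mid\Xi,r,s')}N\to\max\{H_P-C,0\}.\tag{15}$$

The case $P=1$ is Theorem 3(a).

### B. Error-free decoding

Fix a small $\delta>0$ and let $N'=\lfloor(1-\delta)N\rfloor$.

**Lemma 6.** *Suppose that the first $N'$ rows determine a list that, with probability tending to one, contains $s$ and has $e^{o(N)}$ elements. Then the MPM decoder recovers $s$ with probability tending to one.*

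*Proof.* Choose the element $x$ of the list that maximizes

$$\prod_{\mu>N'}p_\sigma(r_\mu-\theta\,\xi^\mu\cdot x).$$

These factors do not depend on the host. Given $s$, they are independent of each other and of the list.

Let $a_k$ be the Fourier coefficients of $\sqrt{p_\sigma}$. Then $\sum_k|a_k|^2=1$, and $a_k\neq0$ for some $k\ne0$. If $x$ is at distance $d$ from $s$, then (2) and $\theta\to0$ give, for a constant $c>0$,

$$\mathbb E\sqrt{\frac{p_\sigma(r_\mu-\theta\xi^\mu\cdot x)}{p_\sigma(r_\mu-\theta\xi^\mu\cdot s)}}=\sum_k|a_k|^2\cos^d(4\pi k\theta)\le e^{-c\min\{1,\,\theta^2d\}} .$$

By Markov's inequality and a union bound, the probability of an error is at most

$$o(1)+e^{o(N)}e^{-c\delta N}+\sum_{d\ge1}K^de^{-c\delta N\theta^2d}.$$

This tends to zero, because $N\theta^2/\log K\to\infty$.

Since some decoder succeeds with probability tending to one, the largest atom of the posterior tends to one in probability. The MPM decoder returns that atom whenever its mass exceeds $\frac12$. ∎

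*Proof of Theorem 2.* List all $x$ for which

$$\prod_{\mu\le N'}p_\sigma(r_\mu-\theta\xi^\mu\cdot x)\ge e^{N'(C-\delta)}.$$

By the law of large numbers, $s$ is listed with probability tending to one. If $x$ is at distance $d\ge K/\gamma$ from $s$, then $\theta^2d\to\infty$. Uniformly over such $x$,

$$\mathbb E\,p_\sigma(r_\mu-\theta\xi^\mu\cdot x)=\sum_ke^{-4\pi^2k^2\sigma^2}\cos^d(4\pi k\theta)=1+o(1).$$

The probability that any such $x$ is listed is at most $2^Ke^{-N'(C-\delta-o(1))}$. This tends to zero if $\delta$ is small. The list then lies in a ball of radius $K/\gamma=o(K)$, and Lemma 6 applies. ∎

*Proof of Theorem 3(b).* Condition on $\bar g$. Deleting the last $N-N'$ rows raises the analog entropy by at most $c_0$ per row. Since $H_1<C$, that entropy stays below $N'C$ when $\delta$ is small, $K$ is large and $|\bar g|$ is close to $r_0$.

By Lemma 5, the entropy of $s$ given the first $N'$ quantized rows is then $o(N)$. It remains $o(N)$ without the conditioning on $\bar g$. Write it as $\kappa_K^2N$ with $\kappa_K\to0$.

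List the vectors whose posterior probability, given these rows, is at least $e^{-\kappa_KN}$. There are at most $e^{\kappa_KN}$ of them. By Markov's inequality, $s$ is missing with probability at most $\kappa_K$. Apply Lemma 6. ∎

### C. Verification of the saddle point equations

Let $A=\Xi/\sqrt K$. Starting from $q_0=0$, define

$$\tau_t=\rho^2+1-q_t,\qquad\hat q_t=J(\tau_t)/\beta,\qquad q_{t+1}=\mathbb E\tanh\big(\hat q_t+\sqrt{\hat q_t}\,Z\big).$$

The map $q_t\mapsto q_{t+1}$ is continuous and strictly increasing, and $q_1>0$. Hence $q_t$ increases strictly to $q_*$. For an input $y$, AMP starts from $x^0=0$ and $u^{-1}=0$ and iterates

$$u^t=-(\log\psi_{\tau_t})'\big(y-Ax^t+(1-q_t)u^{t-1}\big),\qquad h^t=A^\top u^t+\hat q_tx^t,\qquad x^{t+1}=\tanh h^t .$$

Both nonlinearities act componentwise and are Lipschitz.

We use the state evolution theorem, proved for Gaussian matrices in Refs. [25,26] and extended to a class containing $\pm1$ matrices in Ref. [27]. Let $y=As+g+\rho z^0$, with independent pixels of mean $r_0$. The theorem states that, for fixed $t$, the empirical law of the pairs $(s_i,h^t_i)$ converges weakly in probability to the law of

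$$\big(s_1,\ \hat q_ts_1+\sqrt{\hat q_t}\,Z\big).\tag{16}$$

We run AMP on $y=r/\gamma$ or $y=r^{\rm a}/\gamma$, and replace $r_0$ by $-r_0$ if $\sum_\mu y_\mu<0$. When $r_0>0$, this choice agrees with the sign of $\bar g$ with probability tending to one.

Given $\bar g$, the scene can be coupled with independent pixels of mean $\pm r_0$ so that the two differ in $o(N)$ places. Also $\|r-r^{\rm a}\|^2/\gamma^2=o(N)$ in probability. On the event $\|A\|\le c_\beta$, the vector $h^t$ is a Lipschitz function of $y$, with a constant independent of $K$. Thus (16) holds for both inputs.

The estimate $\mathrm{sgn}\,h^t$ consequently has $\mathrm{BER}_m\to\Phi(-\sqrt{\hat q_t})$. This proves the first assertion of Theorem 3(d).

**Lemma 7.** *Assume (U). The MPM decoder has $\mathrm{BER}_m\to\Phi(-\sqrt{\hat q_*})$ on $r^{\rm a}$. The same holds on $r$ if $C<H_1$.*

*Proof.* Let $\mathcal D$ denote $\Xi$ together with the observation. In the quantized case, $H_P>C$ for $P$ close to one. In both cases, therefore, (15) and the chain rule give

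$$H(s'\mid\mathcal D)=N(H_1-H_P)+o(N).$$

The bits are exchangeable and entropy is subadditive, so

$$\liminf H(s_1\mid\mathcal D)\ge\frac{H_1-H_P}{\beta(1-P)} .$$

By (U), the envelope theorem applies to (10). As $P\uparrow1$, the right side tends to

$$S(q_*)-\frac{(1-q_*)\,J(\rho^2+1-q_*)}{2\beta}=L(\hat q_*),$$

where we used (9).

Let $\pi_i$ be the posterior law of $s_i$. Let $\nu_i$ be the law on $\{\pm1\}$ with mean $\tanh\bar h_i$, where $\bar h_i$ is $h^t_i$ clipped to $[-\Lambda,\Lambda]$. Then

$$\frac1K\sum_i\mathbb E\,D_{\rm KL}(\pi_i\|\nu_i)=\frac1K\sum_i\mathbb E\log\big(1+e^{-2s_i\bar h_i}\big)-H(s_1\mid\mathcal D).$$

Let $K\to\infty$, then $\Lambda\to\infty$, then $t\to\infty$. By (16), the first term on the right tends to $L(\hat q_*)$. The mean divergence on the left therefore tends to zero.

The error probability of $\mathrm{sgn}\,h_i^t$ exceeds that of the MPM decision by at most $2\,\mathbb E|\pi_i(1)-\nu_i(1)|$. By Pinsker's inequality, the average of this excess also tends to zero. ∎

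Lemma 7 contains Theorem 3(c). For fixed $\sigma$, the range of $\gamma$ in Theorem 3(d) satisfies the hypothesis of Theorem 1(b) with $\epsilon/2$ in place of $\epsilon$. That theorem and the analog case of Lemma 7 give the second assertion of Theorem 3(d). The proof of Theorem 3 is complete.

We finally check the sufficient conditions for (U) stated in Sec. III B. The derivative of $\mathbb E\tanh(\hat q+\sqrt{\hat q}Z)$ is

$$\mathbb E\,\mathrm{sech}^4(\hat q+\sqrt{\hat q}Z)\le\mathbb E\,\mathrm{sech}(\hat q+\sqrt{\hat q}Z)=e^{-\hat q/2}.$$

We also have

$$-J'(\tau)=\int\psi_\tau\big[(\log\psi_\tau)''\big]^2\le\max\{\tau^{-2},\tau^{-4}\},\qquad J(\tau)\ge\frac1{1+\tau}.$$

The slope of the map $q_t\mapsto q_{t+1}$ is thus at most

$$\beta^{-1}\max\{\rho^{-4},\rho^{-8}\}\exp\Big[-\frac1{2\beta(\rho^2+2)}\Big].$$

For any $\rho$, this is less than one when $\beta$ is small. For $\rho^2\ge2$, it is at most $2(\rho^2+2)/(e\rho^4)<1$ for every $\beta$. In both cases (9) has a unique solution.

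### D. 2D Ising model and range of the hardness result

Theorems 1 and 2 apply to the 2D Ising model at every temperature. Under LWE, and in the range of Theorem 1(b), efficient decoders of the quantized image cannot beat the MPM error rates of the analog 2D model. This holds for the messages and for the scene. We do not calculate those analog rates, but (7) already gives an explicit gap.

For example, take $\beta=\frac12$, $\rho^2=2$, $\sigma=0.15$ and $\gamma=K^{1/4}$. Then $C(\sigma)>\beta\log2$. With probability tending to one, neither the informed least squares decoder nor the blind MPM decoder makes a single error. Under LWE, every efficient blind decoder has $\liminf\mathrm{BER}_m\ge\Phi(-1)>0.158$.

Some restrictions on $\gamma$ and $\sigma$ are necessary in Theorem 1(b). The first two remarks below show this when $\beta<1$.

*Very weak attacks.* Suppose that $1/\theta$ is an odd prime $p$ and that $\sigma\le\theta/\log K$. With probability tending to one, rounding $pr$ gives $\Xi s\bmod p$. A subspace of $\mathbb F_p^N$ of dimension $d$ contains at most $2^d$ sign vectors, because $d$ suitable coordinates determine its elements. So $\Xi$ has full column rank modulo $p$ with probability at least $1-2^{K-N}$, and Gaussian elimination finds $s$. The requirement $\sigma\ge\theta K^\epsilon$ is therefore sharp up to a factor $K^\epsilon\log K$.

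*Very weak watermarks.* Suppose that the watermark strength and $\sigma$ are both $o(1/\sqrt{\log K})$. By Hoeffding's inequality, rounding $r$ returns any integer host with probability tending to one, and the blind decoder becomes informed. A stronger watermark can thus be harder to read. Take $\sigma=K^{-1/4}$ and the host (3) with scale $K^{1/8}$. A watermark of strength $1/\log K$ in this host is decoded efficiently without errors. Under LWE, a watermark of strength $K^{1/8}$ in the same host obeys (7).

*Fewer gray levels.* Suppose that, for some $\delta>0$, circuits of size $2^{n^\delta}$ have vanishing advantage on $\mathrm{LWE}(n,\lceil 2^{n^\delta}\rceil,1/n)$. Apply Theorem 1(a) with $n=\lceil(\log K)^{2/\delta}\rceil$. For fixed $\sigma$, the conclusions of Theorems 1(b) and 3(d) then extend down to $\gamma=(\log K)^{2+1/\delta}$. Such a host has only $O(\log\log K)$ bits per pixel.

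## V. CONCLUSION

We studied blind spread spectrum watermarking of finely quantized images with Gaussian sensor noise. Under a weak attack, simultaneous Bayes estimation removes the interference of the host completely, whatever the distribution of the scene. Under the LWE assumption, no efficient decoder obtains any of this gain from the quantization. For the infinite range model under condition (U), the hard phase is exactly $\sigma<\sigma_c$, apart from the boundary point, which we have not treated. Inside this phase, the saddle point equations of Ref. [3] give the optimal polynomial-time bit error rate, while the Bayes error rate is zero.

Three cases remain open. Our reduction needs a growing number of gray levels, so it does not cover a fixed bit depth or the binary host of Ref. [3]. When (U) fails, we only place the optimal efficient error rate between the analog Bayes rate and the AMP rate. For the 2D Ising model, we prove the gap but do not give a formula for the optimal efficient rate.

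## References

[1] I. J. Cox, J. Kilian, F. T. Leighton, and T. Shamoon, IEEE Trans. Image Process. **6**, 1673 (1997).

[2] T. Tanaka, IEEE Trans. Inf. Theory **48**, 2888 (2002).

[3] M. Kawamura, K. Hayashi, T. Uezu, and M. Okada, *Statistical mechanical evaluation of spread spectrum watermarking model with image restoration*, arXiv:1209.4772.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); arXiv:1708.03395.

[5] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[6] A. Montanari and A. S. Wein, *Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation*, Probab. Theory Relat. Fields (2025).

[7] Z. Li, *Almost sharp equivalence between approximate message passing and low-degree polynomials*, arXiv:2609.06988.

[8] D. Fu, C. Jones, Y. Sohn, and A. S. Wein, *Degree-$o(n)$ optimality of approximate message passing*, arXiv:2611.35830.

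[9] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, J. ACM **56**(6) (2009).

[10] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, *Classical hardness of learning with errors*, STOC (2013).

[11] D. Micciancio, *On the hardness of learning with errors with binary secrets*, Theory Comput. **14**(13) (2018).

[12] J. Bruna, O. Regev, M. J. Song, and Y. Tang, *Continuous LWE*, STOC (2021); arXiv:2005.09595.

[13] A. Gupte, N. Vafa, and V. Vaikuntanathan, *Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures*, FOCS (2022).

[14] M. J. Song, I. Zadik, and J. Bruna, *On the cryptographic hardness of learning single periodic neurons*, NeurIPS (2021).

[15] *CLUE-MARK: Watermarking diffusion models using CLWE*, arXiv:2411.11434.

[16] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, *Information-computation tradeoffs for noiseless linear regression with oblivious contamination*, arXiv:2510.10665.

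[17] Z. Brakerski and N. Döttling, *Hardness of LWE on general entropic distributions*, EUROCRYPT (2020).

[18] R. W. F. Lai, M. Swarnakar, and I. K. Y. Woo, *Leaky LWE: Learning with errors with semi-adaptive secret- and error-leakage*, IACR Commun. Cryptol. (2025).

[19] L. Schuchman, IEEE Trans. Commun. Technol. **12**, 162 (1964).

[20] Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[21] D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[22] S. Shamai and S. Verdú, Eur. Trans. Telecommun. **6**, 587 (1995).

[23] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[24] R. S. Ellis, *Entropy, Large Deviations, and Statistical Mechanics* (Springer, 1985).

[25] S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, ISIT (2011); arXiv:1010.5141.

[26] A. Javanmard and A. Montanari, Inf. Inference **2**, 115 (2013).

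[27] T. Wang, X. Zhong, and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, Ann. Appl. Probab. **34** (2024); arXiv:2206.13037.

## Appendix A: Distribution of the variable $X$

The $k$-th Fourier coefficient of the variable (11) is

$$\cos^m(2\pi k\vartheta)\,e^{-2\pi^2k^2\vartheta^2\ell^2}.$$

The distance $\Delta$ is at most the sum of the absolute values of these coefficients over $k\ne0$.

If $|k|\vartheta\le\frac14$, then (2) and $m\vartheta^2\ge\ell^2$ bound the first factor by $e^{-2\pi^2k^2\ell^2}$.

For the other $k$, write $|k|=k_0+j$, where $k_0$ is the least integer with $k_0\vartheta>\frac14$ and $j\ge0$. Then $k^2\vartheta^2\ge\frac1{16}+\frac{j\vartheta}2$, and we bound the second factor.

Summing both ranges gives

$$\Delta\le\sum_{k\ne0}e^{-2\pi^2k^2\ell^2}+2e^{-\pi^2\ell^2/8}\Big(1+\frac1{\pi^2\vartheta\ell^2}\Big).$$

Here $\ell=\log K$, and $\vartheta\ge K^{-1/2}$ for large $K$. So $\Delta$ decays faster than any power of $K$.

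## Appendix B: Proof of Lemma 4

(i) For $u,v\in[0,B]$ we have

$$|u\log u-v\log v|\le c\,|u-v|^{3/4},\qquad u\log^2u\le c\,u^{3/4},$$

where $c$ depends only on $B$. For a random function $F\ge0$, Hölder's inequality with exponents $4,2,4$ gives

$$\mathbb E\int F^{3/4}\le\Big(\mathbb E\int F\Big)^{1/4}\Big(\mathbb E\int(1+t^2)F\Big)^{1/2}\Big(\int\frac{dt}{(1+t^2)^2}\Big)^{1/4}.$$

Apply this with $F=|p-p'|$ and with $F=p$.

(ii) Let $u$ be uniform on $[-\frac12,\frac12]$. Then $\gamma\Pr(f_\mu=k)=\mathbb E\,\psi((k+u)/\gamma)$, and hence

$$\psi^{\rm q}(t)=\sum_k\phi_\sigma(\gamma t-k)\;\mathbb E\,\psi\Big(\frac{k+u}\gamma\Big)\le\|\psi\|_\infty\|p_\sigma\|_\infty .$$

Put $\tilde\psi(t)=\psi(t)p_\sigma(\gamma t)$, and let $e\sim\mathcal N(0,\sigma^2)$. Substituting $t=(k+e)/\gamma$ in the $k$-th term gives

$$\|\psi^{\rm q}-\tilde\psi\|_1\le\frac1\gamma\,\mathbb E\sum_k\Big|\psi\Big(\frac{k+u}\gamma\Big)-\psi\Big(\frac{k+e}\gamma\Big)\Big|\le\frac{\mathbb E|u-e|+1}{\gamma}\,\|\psi'\|_1 .$$

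The last step holds because each point lies in at most $|u-e|+1$ of the intervals with endpoints $(k+u)/\gamma$ and $(k+e)/\gamma$. Since $\|\psi'\|_1\le1/\rho$, the right side tends to zero. By (i), $\mathsf h(\psi^{\rm q})-\mathsf h(\tilde\psi)\to0$. Moreover,

$$\mathsf h(\tilde\psi)=-\int(\psi\log\psi)(t)\,p_\sigma(\gamma t)\,dt-\int\psi(t)\,(p_\sigma\log p_\sigma)(\gamma t)\,dt .$$

For a bounded function $\varphi$ of period one, integration by parts gives

$$\int F(t)\,\varphi(\gamma t)\,dt=\int F\cdot\int_0^1\varphi+O\big(\|F'\|_1/\gamma\big).$$

We use this with $F=\psi\log\psi$ and with $F=\psi$. In both cases $\|F'\|_1$ is uniformly bounded. This follows from the Cauchy–Schwarz inequality, part (i), and $\int\psi'^2/\psi\le\rho^{-2}$.

Since $\int_0^1p_\sigma=1$ and $\int_0^1p_\sigma\log p_\sigma=C$, we obtain $\mathsf h(\tilde\psi)=\mathsf h(\psi)-C+O(1/\gamma)$. ∎
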